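# Sharp Limits for Nonparametric Regression under Cluster Sampling with Finitely Many Joint Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nonparametric regression with independent clusters of arbitrary deterministic sizes. The regressors of up to $k\ge2$ cluster members have bounded joint densities, and each error has $s\ge2$ bounded moments given the member's own regressors. We derive the pointwise and uniform minimax rates over Hölder classes. If errors are only mean independent of own regressors, large clusters suffer an additional polynomial loss exactly when $(k-2)(s-2)<2$. An explicit, generally fractional, number of individual-level regressors then act as cluster-level regressors. The loss disappears under strict exogeneity, or under a bound on the error variance given all regressors in the cluster. Under that bound, and with a bounded expected number of members per cluster within a bandwidth, we find the necessary and sufficient condition on cluster sizes that guarantees the usual uniform rate for the Nadaraya–Watson and local linear estimators. In the model of Shimizu (2024), with individual-level regressors and clusters at this size limit, the optimal uniform rate for these estimators requires exactly 3, 5 and 11 moments in dimensions one, two and three. No finite number suffices in higher dimensions.

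## 1. Introduction

Members of a cluster can be dependent through their regressors as well as their errors. Shimizu (2024) develops kernel regression for clusters of growing and unequal sizes, with $p$ individual-level and $q$ cluster-level regressors. His theory controls dependence through the joint densities of up to four members and the first two error moments given all regressors in the cluster. Under several restrictions on cluster sizes, it recovers the i.i.d. rates. This paper determines how far those assumptions can be relaxed.

Our first result concerns all estimators. Suppose that joint densities are bounded up to order $k$, and that each error has mean zero and $s$ bounded moments given the member's own regressors. With $n$ observations in $G$ clusters of comparable sizes, the pointwise minimax rate for a $\beta$-Hölder regression function is

$$
n^{-\beta/(2\beta+p+q)}+G^{-\beta/(2\beta+q+\gamma)},
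$$

where

$$
\gamma=\max\{2-(k-2)(s-2),\,0\}\cdot\min\Big\{\frac ps,\ \frac{\beta}{(k-1)(s-1)}\Big\}. \tag{1}
$$

Thus $\gamma$ of the individual-level dimensions behave as cluster-level ones. Shimizu makes two assumptions that condition on the whole cluster, one on the error mean and one on the error variance. Either of them alone replaces $\gamma$ by zero. Both can be dropped at no cost in rate, for all cluster sizes, exactly when $(k-2)(s-2)\ge2$. We also give the rates for arbitrary cluster sizes and for uniform loss.

Our second result concerns the Nadaraya–Watson and local linear estimators. We keep Shimizu's variance bound and his bandwidth restriction $\max_g n_gh^p=O(1)$, where $n_g$ are the cluster sizes. On a fixed compact set, we replace his further cluster-size condition for uniform convergence by one that is necessary and sufficient, with no logarithmic gap. The counterexample has fixed, smooth joint densities up to order $k$, identical to those of an i.i.d. design. The same analysis removes the additional cluster-size conditions from his central limit theorem, for compactly supported kernels.

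The lower bounds share one mechanism. Bounded densities up to order $k$ allow a cluster to move its members from $Q$ small cells into a single cell with probability $Q^{1-k}$. A moment bound that conditions only on own regressors allows large errors on this rare event.

### Related literature

For functional data with observation times independent of the curves, Cai and Yuan (2011) obtain the $L_2$ minimax rate $n^{-\beta/(2\beta+1)}+G^{-1/2}$. Li and Hsing (2010) and Zhang and Wang (2016) derive uniform rates for local linear estimators, and Zhang and Wang (2018) study cluster weights. Liebl (2019) adds a curve-level covariate. Berger, Hermann and Holzmann (2025) obtain uniform minimax rates for a fixed common design. Our rates with $\gamma=0$ are of this familiar type. The mechanism above cannot occur in these designs.

Noack, Olma and Rothe (2026) prove pointwise normality for regression discontinuity estimators under several clustering patterns, some with larger clusters than Shimizu allows. They assume strict exogeneity and condition their moment bounds on the whole cluster. Their design either has bounded joint densities of every order or is unrestricted. The distinction between strict and own-regressor exogeneity is emphasized by Pepe and Anderson (1994), and is studied for linear models by Mikusheva, Sølvsten and Jing (2026). We are not aware of earlier rates that depend on $k$ as in (1), or of an earlier necessary and sufficient condition like that of Theorem 2.

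Several tools are borrowed. Random polynomials over finite fields are the $k$-wise independent variables of Joffe (1974). Benjamini, Gurel-Gurevich and Peled (2012) study how far such variables can be from independent. Clipped means, and lower bounds that perturb a rare large value, come from heavy-tailed mean estimation (Catoni, 2012; Devroye, Lerasle, Lugosi and Oliveira, 2016). Truncation followed by a grid argument is standard for kernel averages (Hansen, 2008).

Section 2 sets out the model. Section 3 gives the minimax rates. Sections 4 and 5 treat uniform convergence and asymptotic normality of kernel estimators, and Section 6 concludes. Proofs are in the appendices.

## 2. Cluster sampling

We observe $(Y_{gj},X_{gj})$ for $j=1,\dots,n_g$ and $g=1,\dots,G$, and put $n=\sum_gn_g$. The regressor is $X_{gj}=(U_{gj},V_g)\in\mathbb R^p\times\mathbb R^q$, with $p\ge1$, $q\ge0$ and $d=p+q$. Write $\mathbf X_g=(X_{g1},\dots,X_{gn_g})$. Cluster sizes are deterministic. They and the laws of the clusters may depend on $n$.

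Fix an integer $k\ge2$ and real numbers $s\ge2$ and $\beta>0$. The constant $B$ below is fixed and sufficiently large in terms of $(d,k,s)$.

**Assumption 1.**

(i) The clusters are independent.

(ii) All $X_{gj}$ have the same density $f\le B$, and $f\ge1/B$ on $[-1,2]^d$.

(iii) For $2\le r\le k$ and distinct $j_1,\dots,j_r$, the vector $(U_{gj_1},\dots,U_{gj_r},V_g)$ has a density bounded by $B$.

**Assumption 2.** $Y_{gj}=m(X_{gj})+e_{gj}$, where

$$
\mathbb E[e_{gj}\mid X_{gj}]=0,\qquad \mathbb E[|e_{gj}|^s\mid X_{gj}]\le B.
$$

The partial derivatives of $m$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $B$. Those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

**Assumption 3.** (a) $\mathbb E[e_{gj}\mid\mathbf X_g]=0$. (b) $\mathbb E[e_{gj}^2\mid\mathbf X_g]\le B$.

**Remark 1.** Shimizu's model has $k=4$ and $\beta=2$, and imposes both parts of Assumption 3. His higher moment bounds condition only on own regressors, as in Assumption 2. Assumption 3 can fail when a latent cluster characteristic affects both outcomes and the placement of regressors. In that case $m(x)=\mathbb E[Y_{gj}\mid X_{gj}=x]$ is still well defined.

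We write $\|\cdot\|_\infty$ for the supremum over $[0,1]^d$. For a bandwidth $h$, put

$$
\mu_g=n_gh^d,\qquad \lambda_g=n_gh^p.
$$

The constants $c,C>0$ may change from line to line and never depend on $n$ or $g$.

Our examples use one reference density $f_0$. It is the $d$-fold product of a positive density on $\mathbb R$ that is at most $1$, equals $1/4$ on $[-1,2]$, and has bounded derivatives of all orders. We call a design *$k$-wise independent* if $V_g$ and any $k$ of the $U_{gj}$ are mutually independent and each $X_{gj}$ has density $f_0$.

## 3. Minimax rates

We consider the pointwise loss $|\widehat m(x_0)-m(x_0)|$ at a fixed $x_0\in[0,1]^d$, and the uniform loss $\|\widehat m-m\|_\infty$.

**Definition 1.** A sequence $r_n$ is the *minimax rate* over a class of laws if two conditions hold. Some estimator has loss $O_p(r_n)$ uniformly over the class. For some $c>0$ and all large $n$, every estimator has loss at least $cr_n$ with probability at least $1/4$ under some law in the class.

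For $\delta\in[0,p]$, define the effective local sample size

$$
\nu_\delta(h)=\sum_{g=1}^G\frac{n_gh^d}{1+n_gh^{p-\delta}}.
$$

It is increasing in $h$, and $\nu_\delta(h)/h^d$ is nonincreasing. Let $h_n(\delta)\in(0,1]$ solve

$$
h^{2\beta}\nu_\delta(h)=\ell(h), \tag{2}
$$

where $\ell(h)=1$ for pointwise loss and $\ell(h)=\log(e/h)$ for uniform loss. The solution is unique for $G\ge2$ and tends to zero as $G\to\infty$.

**Theorem 1. (Minimax rates)** *Let $G\to\infty$, with arbitrary cluster sizes, and let $\gamma$ be given by (1). The following hold for both losses.*

*(i) Under Assumptions 1 and 2, the minimax rate is $h_n(\gamma)^\beta$.*

*(ii) If Assumption 3(a), Assumption 3(b), or both are added, the minimax rate is $h_n(0)^\beta$.*

*(iii) If $\max_gn_gh_n(\gamma)^p=O(1)$, the rate in (i) is unchanged when the design is known to be $k$-wise independent.*

**Corollary 1. (Comparable clusters and the i.i.d. rate)** *Let $\delta=\gamma$ in case (i) of Theorem 1, and $\delta=0$ in case (ii).*

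*(i) If $n_g\asymp n/G$ uniformly in $g$, the pointwise minimax rate is*

$$
n^{-\beta/(2\beta+d)}+G^{-\beta/(2\beta+q+\delta)}.
$$

*The uniform rate is obtained by replacing $n$ with $n/\log n$ and $G$ with $G/\log G$.*

*(ii) Let $h_0=n^{-1/(2\beta+d)}$ for pointwise loss and $h_0=(\log n/n)^{1/(2\beta+d)}$ for uniform loss. The i.i.d. rate $h_0^\beta$ of Stone (1982) is attainable if and only if*

$$
\liminf_{n\to\infty}\frac1n\sum_g\min\{n_g,\ h_0^{-(p-\delta)}\}>0.
$$

Two pointwise examples with $p=1$, $q=0$ and $\beta=2$ show the size of the loss.

- With $k=2$ and $s=4$, we have $\gamma=1/2$. However large the clusters are, no estimator improves on $G^{-4/9}$. Under either part of Assumption 3, large clusters give $G^{-1/2}$.
- With $k=4$ and $s=5/2$, we have $\gamma=2/5$. Take $n_g\asymp n^{5/27}$, which satisfies Shimizu's restriction $n_gh=O(1)$ at $h=n^{-1/5}$. The minimax rate is $n^{-10/27}$ rather than $n^{-2/5}$, even when any four regressors in a cluster are i.i.d.

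The rates are attained by a clipped local polynomial estimator. Put $h=h_n(\delta)$, $\nu=\nu_\delta(h)$ and $D_g=1+n_gh^{p-\delta}$. Cover $[0,1]^d$ by $O(h^{-d})$ disjoint cubes of side $h$. On a cube $J$ with center $x_J$, let $z(x)$ be the vector of monomials of degree less than $\beta$ in $(x-x_J)/h$. Define

$$
M_g=\chi_g\sum_{j:X_{gj}\in J}z(X_{gj})z(X_{gj})^\top,\qquad
b_g=\chi_g\sum_{j:X_{gj}\in J}z(X_{gj})Y_{gj}.
$$

Here $\chi_g=1$, except in case (ii) when only Assumption 3(a) is available. Then $\chi_g$ indicates that cluster $g$ has at most $A_0(1+\lambda_g)$ members in $J$, for a large constant $A_0$. Let $\operatorname{clip}$ project each entry onto $[-h^{-\beta},h^{-\beta}]$. For $x\in J$, set

$$
\widehat m(x)=z(x)^\top\widehat M^{-1}\widehat b,\qquad
\widehat M=\frac1\nu\sum_g\operatorname{clip}\Big(\frac{M_g}{D_g}\Big),\qquad
\widehat b=\frac1\nu\sum_g\operatorname{clip}\Big(\frac{b_g}{D_g}\Big), \tag{3}
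$$

with $\widehat m(x)=0$ if $\widehat M$ is singular. The tuning uses the parameters of the class.

**Remark 2.** The classes in Theorem 1 require $f$ and $m$ to be common to all clusters, but not the error distribution. They impose no smoothness on error covariances. Smoothness of that kind can remove the logarithm from the cluster term when $q=0$ (see Berger, Hermann and Holzmann, 2025).

## 4. Uniform convergence of kernel estimators

Take $\beta=2$. Let $\widehat m_*$ be the Nadaraya–Watson or the local linear estimator, computed from the pooled sample with kernel $K$ and bandwidth $h$.

**Assumption 4.**

(i) $K$ is an even Lipschitz probability density supported in $[-1,1]^d$, with $K(0)>0$.

(ii) For some $\epsilon>0$, $n^{\epsilon-1/d}\le h\le n^{-\epsilon}$.

(iii) $\max_gn_gh^p=O(1)$.

Put $a_n=\sqrt{\log n/(nh^d)}$ and $\tau=nh^da_n$. Theorem 12 of Shimizu (2024) gives the uniform rate $a_n+h^2$ under the additional condition

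$$
\frac{(\max_gn_g)^2\log n}{n^{1-2/s}h^d}=O(1). \tag{4}
$$

To state the sharp condition, define

$$
t_g(T)=\max\Big\{1,\ \min\Big\{n_g,\ \big(\lambda_g^{k-1}T^{s-2}\big)^{1/(s+k-3)}\Big\}\Big\},\qquad
\Gamma_n=\frac1{\tau^s}\sum_gn_g\,t_g(\tau)^{s-1}.
$$

Informally, $t_g(T)$ is the number of members of cluster $g$ that can most easily act together to contribute $T$ to a kernel sum. Condition (4) implies $\Gamma_n\to0$, because $t_g\le n_g$.

**Theorem 2. (Sharp condition for the uniform rate)** *Fix the cluster sizes, and let Assumption 4 hold.*

*(i) Suppose $\Gamma_n=O(1)$, and let Assumptions 1, 2 and 3(b) hold. For the Nadaraya–Watson estimator, suppose also that $f$ is $B$-Lipschitz. Then*

$$
\|\widehat m_*-m\|_\infty=O_p(a_n+h^2).
$$

*(ii) Suppose $\Gamma_n$ is unbounded. Then there is a sequence of laws satisfying Assumptions 1–3 under which $\|\widehat m_*-m\|_\infty$ is not $O_p(a_n)$. In this sequence $m=0$, the design is $k$-wise independent, and*

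$$
\mathbb E[e_{gj}e_{gl}\mid\mathbf X_g]=\mathbf 1\{j=l\}+\sigma(U_{gj},U_{gl}),
$$

*where $\sigma$ is bounded, uniformly continuous, and does not depend on $n$.*

When $h^2=O(a_n)$, which includes the rate-optimal bandwidth, $\Gamma_n=O(1)$ is therefore necessary and sufficient for the rate $a_n+h^2$ to be guaranteed. For $k=4$ and $s>2$, the example in (ii) meets all of Shimizu's conditions on the densities, the regression function and the errors.

The condition is easiest to read in terms of

$$
s_*=2+\frac{(k-2)(s-2)}{s+k-3}=s-\frac{(s-1)(s-2)}{s+k-3}.
$$

Assumption 4(iii) gives $\Gamma_n\le Cn\tau^{-s_*}$, whereas singleton clusters give $\Gamma_n=n\tau^{-s}$. So $s_*$ plays the role of an effective number of moments. It never exceeds $k$ or $s$.

**Corollary 2. (Required number of moments)** *Let $h=(\log n/n)^{1/(d+4)}$ and $n_g\asymp h^{-p}$ uniformly in $g$. Then $\Gamma_n=O(1)$ if and only if either $s_*\ge(d+4)/2$, or $p=1$ and $s\ge d+3$.*

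For $k=4$ and $q=0$ at this bandwidth, the values of $s$ that guarantee the optimal uniform rate are as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Singleton clusters, sharp | $s\ge5/2$ | $s\ge3$ | $s\ge7/2$ | $s\ge(d+4)/2$ |
| $n_g\asymp h^{-d}$, sharp | $s\ge3$ | $s\ge5$ | $s\ge11$ | no finite $s$ |
| $n_g\asymp h^{-d}$, from (4) | $s>5$ | no finite $s$ | no finite $s$ | no finite $s$ |

**Remark 3.** The failure in Theorem 2(ii) can be avoided by changing the estimator. Under Assumptions 1, 2 and 3(b), the estimator (3) attains the optimal uniform rate in every cell of the table, already with $k=s=2$. This follows from Corollary 1(ii).

## 5. Asymptotic normality

For a fixed $x\in[0,1]^d$, let

$$
Z_n=(nh^d)^{-1/2}\sum_{g,j}K\Big(\frac{X_{gj}-x}h\Big)e_{gj}.
$$

**Theorem 3. (Asymptotic normality)** *Let Assumptions 1, 2 and 3(b) hold with $k\ge3$ and $s>2$. Let $K$ be bounded and supported in $[-1,1]^d$. Suppose $h\to0$, $nh^d\to\infty$ and $\max_gn_gh^p=O(1)$. If $\operatorname{Var}Z_n\to v>0$, then $Z_n\to N(0,v)$ in distribution.*

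**Remark 4.** Shimizu's Theorems 5 and 9 reduce to this statement. He uses the conditions $\max_gn_g^4/n\to0$ and $(\sum_gn_g^r)^{1/r}=O(n^{1/4})$ only to verify the Lindeberg condition. For compactly supported kernels, both can therefore be dropped. This matters when $q=0$ and $d\ge2$. There, the first condition and his requirement $nh^{d+4}=O(1)$ force $\max_gn_gh^d\to0$, so his within-cluster variance term vanishes. Theorem 3 covers the case in which it does not.

## 6. Conclusion

The order of the bounded joint densities and the number of error moments jointly determine what can be achieved with large clusters. Without restrictions that condition on the whole cluster, the boundary for all estimators is $(k-2)(s-2)=2$. In Shimizu's model, the boundary for uniform convergence of pooled kernel estimators is $\Gamma_n=O(1)$. We have not addressed adaptation to unknown $(k,s,\beta)$, expanding ranges of $x$, or the gains available when error covariances have a prescribed smoothness.

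## Appendix A. Proofs for main results

The lemmas below are proved in Appendix B. In Lemmas 1–3, Assumption 1 holds, $h\le1$, and $J$ is a cube of side at most $3h$. We fix a cluster and suppress $g$ on its members. For real random variables $W_j$, put

$$
N=\sum_j\mathbf 1_J(X_j),\qquad R=\sum_j\mathbf 1_J(X_j)|W_j|.
$$

We also write $\kappa=2-(k-2)(s-2)$.

**Lemma 1.** *$\mathbb EN\le C\mu_g$, $\ \mathbb EN^2\le C\mu_g(1+\lambda_g)$, and $\mathbb E[N^k\mathbf 1\{N\ge k\}]\le C\mu_g\lambda_g^{k-1}$.*

**Lemma 2.** *Suppose $\mathbb E[|W_j|^s\mid X_j]\le C$. Put $D=1+n_gh^{p-\gamma}$ and $T=Dh^{-\beta}$. Then $\mathbb E\min\{R^2,TR\}\le C\mu_gD$.*

**Lemma 3.** *Suppose $\mathbb E[|W_j|^s\mid X_j]\le C$ and $\mathbb E[W_j^2\mid\mathbf X_g]\le C$. Then, for all $T>0$,*

$$
\mathbb P(R>T)\le C\mu_gT^{-s}t_g(T)^{s-1}.
$$

We next construct the designs. Let $\eta$ be a power of $1/2$, and divide $[0,1]^p$ into *cells* of side $\eta$. Let $Q\le\eta^{-p}$ be a power of two, and group the cells into *blocks* of $Q$ cells. Draw $V,U_1,\dots,U_{n_g}$ independently from the corresponding marginals of $f_0$. Then modify each block independently, in one of two ways.

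- **Mixture design.** All points in the block are *selected*. With probability $Q^{1-k}$ the block *collapses*: one of its cells is chosen uniformly, and the selected points are redrawn independently and uniformly in that cell.
- **Polynomial design with parameter $t$**, where $2\le t\le Q$. Label the cells of the block by the field $\mathbb F_Q$. Select $t$ of the points in the block at random, or all of them if there are fewer. Assign them distinct elements $\xi_j\in\mathbb F_Q$ according to their order. Draw a polynomial $\Pi$ of degree less than $k$ with independent uniform coefficients. Redraw each selected point independently and uniformly in the cell $\Pi(\xi_j)$. If $\Pi$ is constant, the block *collapses* into the cell labelled by that constant.

In both designs, a block collapses into any given one of its cells with probability $Q^{-k}$. This happens independently across blocks and independently of the initial draw. A point is *marked* if it is selected and its block collapses.

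**Lemma 4.**

*(i) The mixture design satisfies Assumption 1 with $f=f_0$, and its $U_j$ are i.i.d. when $Q=1$. The polynomial design is $k$-wise independent.*

*(ii) On $\{U_j\in[0,1]^p\}$, the probability $\mathbb P(j\text{ is marked}\mid X_j)$ is a constant $\phi$. In the mixture design, $\phi=Q^{1-k}$. In the polynomial design with $t=Q$,*

$$
Q^{1-k}/(1+n_g\eta^p)\le\phi\le Q^{1-k}.
$$

*(iii) Given $X_j$, the probability that a block collapses into the cell containing $U_j$ is at most $Q^{1-k}$.*

Throughout, $\psi$ denotes a smooth function with values in $[0,1]$, supported inside the unit cube of the relevant dimension and equal to one at its center. We write $\psi_J$ for its rescaling to a cube $J$.

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$.

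### A.1. Proof for Theorem 1

Let $\delta=\gamma$ in parts (i) and (iii), and $\delta=0$ in part (ii). Put $h=h_n(\delta)$ and $\nu=\nu_\delta(h)=\sum_g\mu_g/D_g$.

**Step 1: A moment bound.** Fix a cube $J$. Let $S_g$ be an entry of $M_g$ or $b_g$, and put $T_g=D_gh^{-\beta}$. Then $S_g=\chi_g\sum_j\mathbf 1_J(X_j)W_j$, where $\mathbb E[|W_j|^s\mid X_j]\le C$. We claim that

$$
\mathbb E\min\{S_g^2,\ T_g|S_g|\}\le C\mu_gD_g. \tag{5}
$$

In part (i) this is Lemma 2. In part (ii), $D_g=1+\lambda_g$. Under Assumption 3(b), $\mathbb ES_g^2\le C\,\mathbb EN^2$, so Lemma 1 gives (5). Under Assumption 3(a) alone, the Cauchy–Schwarz inequality gives $S_g^2\le A_0D_g\sum_j\mathbf 1_J(X_j)W_j^2$, which again gives (5).

**Step 2: The upper bound.** By (5),

$$
\mathbb E\Big|\frac{S_g}{D_g}-\operatorname{clip}\Big(\frac{S_g}{D_g}\Big)\Big|\le Ch^\beta\frac{\mu_g}{D_g},\qquad
\mathbb E\Big[\operatorname{clip}\Big(\frac{S_g}{D_g}\Big)^2\Big]\le C\frac{\mu_g}{D_g}.
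$$

Define $\bar M=\nu^{-1}\sum_g\mathbb EM_g/D_g$, and define $\bar b$ in the same way. The first bound shows that each entry of $\widehat M-\bar M$ and $\widehat b-\bar b$ has mean $O(h^\beta)$. The clipped terms are bounded by $h^{-\beta}$ and have total variance at most $C\nu$. By Bernstein's inequality and (2), for large $A$, each such entry exceeds $Ah^\beta$ in absolute value with probability at most

$$
2\exp(-cAh^{2\beta}\nu)=2\exp(-cA\ell(h)). \tag{6}
$$

Since $f\ge1/B$, we have $\bar M\succeq cI$ when $\chi_g=1$. Otherwise Lemma 1 gives

$$
\mathbb E[N(1-\chi_g)]\le\frac{\mathbb EN^2}{A_0(1+\lambda_g)}\le\frac{C\mu_g}{A_0},
$$

so $\bar M\succeq cI$ still holds for large $A_0$.

Taylor's theorem gives $m=z^\top\alpha+O(h^\beta)$ on $J$, with $|\alpha|\le C$. The errors contribute nothing to $\bar b$. This follows from Assumption 2 when $\chi_g=1$, and from Assumption 3(a) otherwise. Hence $|\bar b-\bar M\alpha|\le Ch^\beta$.

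Outside the events in (6), and for large $n$, it follows that $\sup_J|\widehat m-m|\le CAh^\beta$. This proves the pointwise bound. For uniform loss, $\ell(h)=\log(e/h)$, and a union bound over $O(h^{-d})$ cubes completes the argument.

**Step 3: The hypotheses for the lower bound.** Choose a dyadic $\eta\in(h/2,h]$. If $\delta=0$, put $Q=1$. If $\delta>0$, let $Q$ be the largest power of two such that

$$
Q\le\eta^{-p}\qquad\text{and}\qquad Q^{(k-1)(s-1)/s}\le\eta^{-\beta}. \tag{7}
$$

Then $Q^{-\kappa/s}\asymp\eta^\delta$ in both cases. Use the mixture design, except in part (iii) with $\gamma>0$, where we use the polynomial design with $t=Q$. By Lemma 4, the marking probabilities satisfy $\phi_g\asymp Q^{1-k}$.

Divide $[0,1]^d$ into cubes $J=F\times F'$ of side $\eta$, where $F$ is a cell. For a small constant $\varepsilon>0$, define

$$
m_0=0,\qquad m_J=\varepsilon\eta^\beta\psi_J,\qquad \Psi=\sum_J\psi_J.
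$$

The functions $m_0$ and $m_J$ satisfy Assumption 2. We construct laws $P_0$ and $P_J$ with these regression functions and the same design. Let $\epsilon_{gj}$ be independent standard normal variables.

If $n_g\eta^{p-\delta}\le1$, set $Y_{gj}=m(X_{gj})+\epsilon_{gj}$, where $m$ is $m_0$ or $m_J$.

For every other cluster, attach a sign $\zeta\in\{-1,1\}$ to each collapsed block. The signs are independent given the design and its auxiliary variables. Under $P_0$ they all have mean zero. Under $P_J$, the sign has mean

$$
\theta_g=\varepsilon\eta^\beta\phi_g^{-(s-1)/s}
$$

if the block collapses into $F$ and $V_g\in F'$, and mean zero otherwise. By (7), $\theta_g\le C\varepsilon\le1$. Set

$$
Y_{gj}=\phi_g^{-1/s}\,\zeta\,\Psi(X_{gj})\,\mathbf 1\{j\text{ is marked}\}+\epsilon_{gj},
$$

where $\zeta$ is the sign of the block containing $U_{gj}$.

A marked point lies in the cell into which its block collapses. By Lemma 4(ii), under $P_J$,

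$$
\mathbb E[Y_{gj}\mid X_{gj}]=\phi_g^{1-1/s}\theta_g\psi_J(X_{gj})=m_J(X_{gj}).
$$

Under $P_0$ this conditional mean is zero. Under every law, the first term of $Y_{gj}$ has conditional $s$th moment at most $\phi_g^{-1}\phi_g=1$. Assumption 2 therefore holds.

When $Q=1$, we have $\phi_g=1$ and every point in a cell is marked. The mean of the sign then depends on $\mathbf X_g$ only through the cube containing $X_{gj}$. Both parts of Assumption 3 hold in this case.

**Step 4: The information bound.** A cluster of the first kind contributes at most $C\varepsilon^2\eta^{2\beta}n_g\eta^d$ to $\operatorname{KL}(P_J,P_0)$.

For a cluster of the second kind, reveal all auxiliary variables, which can only increase the divergence. The laws then differ in at most one sign, and only on an event of probability at most $Q^{-k}\eta^q$. The divergence between signs with means $\theta_g$ and $0$ is at most $\theta_g^2$. The contribution is therefore at most

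$$
\theta_g^2Q^{-k}\eta^q\le C\varepsilon^2\eta^{2\beta+q}Q^{2(k-1)(s-1)/s-k}
=C\varepsilon^2\eta^{2\beta+q}Q^{-\kappa/s}\le C\varepsilon^2\eta^{2\beta+q+\delta}.
$$

Summing over clusters gives

$$
\operatorname{KL}(P_J,P_0)\le C\varepsilon^2\eta^{2\beta}\sum_g\min\{n_g\eta^d,\eta^{q+\delta}\}\le C\varepsilon^2\ell(h). \tag{8}
$$

We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.5). If $\operatorname{KL}(P_1,P_0)\le1/2$, every test between the two laws has maximal error probability at least $1/4$. If $L$ is large and $\operatorname{KL}(P_i,P_0)\le(\log L)/10$ for $i=1,\dots,L$, the same is true of every rule that chooses among $P_0,\dots,P_L$.

For uniform loss, there are $L=\eta^{-d}$ alternatives, and the regression functions are $\varepsilon\eta^\beta$ apart. By (8), the second fact applies when $\varepsilon$ is small. For pointwise loss, translate the grid by at most $\eta$ in each coordinate so that $x_0$ is the center of a cube $J$. This changes nothing above, because $f_0$ is constant on $[-1,2]^d$. The first fact then applies to $P_0$ and $P_J$. In both cases, every estimator has loss at least $\varepsilon\eta^\beta/2$ with probability at least $1/4$ under one of the laws. ∎

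### A.2. Proof for Corollary 1

For comparable sizes, $\nu_\delta(h)\asymp\min\{nh^d,Gh^{q+\delta}\}$. Solving (2) gives part (i).

For part (ii), note that $h_0^{2\beta}nh_0^d\asymp\ell(h_0)$ and that $1\le\nu_\delta(Ah_0)/\nu_\delta(h_0)\le A^d$ for $A\ge1$. Hence $h_n(\delta)=O(h_0)$ if and only if $\nu_\delta(h_0)\ge cnh_0^d$ for some $c>0$ and all large $n$. Finally, $\nu_\delta(h_0)\asymp h_0^d\sum_g\min\{n_g,h_0^{-(p-\delta)}\}$. ∎

### A.3. Proof for Theorem 2(i)

Let $\widetilde K$ be any Lipschitz function supported in $[-1,1]^d$. Let $W_{gj}=1$ or $W_{gj}=Y_{gj}$, and put

$$
\Phi(x)=\sum_{g,j}\widetilde K\Big(\frac{X_{gj}-x}h\Big)W_{gj}.
$$

We first show that $\|\Phi-\mathbb E\Phi\|_\infty=O_p(\tau)$.

Cover $[0,1]^d$ by $O(h^{-d})$ disjoint cubes $J$ of side $h$. Let $R_{gJ}$ be the sum of $|W_{gj}|$ over the members of cluster $g$ in the concentric cube of side $3h$. For $x\in J$, write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ collects the clusters with $R_{gJ}\le\tau/\log n$.

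**Step 1: Small contributions.** The cluster terms in $\Phi_1(x)$ are independent and bounded by $C\tau/\log n$. By Lemma 1 and Assumptions 3(b) and 4(iii), their total variance is at most $Cnh^d=C\tau^2/\log n$. Bernstein's inequality gives

$$
\mathbb P(|\Phi_1(x)-\mathbb E\Phi_1(x)|>A\tau)\le2n^{-cA},\qquad A\ge1.
$$

Within $J$, the function $\Phi_1$ is Lipschitz with constant $Cn\tau/h$. A grid of mesh $h/n$ in each cube thus approximates $\Phi_1$ and its mean to within $C\tau$. These grids have $O(n^{d+1})$ points in total. A union bound gives $\|\Phi_1-\mathbb E\Phi_1\|_\infty=O_p(\tau)$. This step does not use the bound on $\Gamma_n$.

**Step 2: Large contributions.** We have $t_g(v\tau)\le t_g(\tau)$ for $v\le1$, and $t_g(v\tau)\le v^{(s-2)/(s+k-3)}t_g(\tau)$ for $v\ge1$. Lemma 3 therefore gives

$$
\sum_g\mathbb P(R_{gJ}>v\tau)\le Ch^d\Gamma_n\max\{v^{-s},v^{-s_*}\},\qquad v>0. \tag{9}
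$$

For $A\ge1$, the probability that some $R_{gJ}$ exceeds $A\tau$ is at most $C\Gamma_nA^{-s_*}$. By independence, the probability that two clusters exceed $\tau/\log n$ for the same $J$ is at most

$$
Ch^{-d}\big(h^d\Gamma_n(\log n)^s\big)^2\to0.
$$

Outside these two events, $\|\Phi_2\|_\infty\le CA\tau$. Since $s_*\ge2$, integrating (9) gives

$$
\|\mathbb E\Phi_2\|_\infty\le C\tau h^d\Gamma_n(\log n)^{s-1}=o(\tau).
$$

Hence $\|\Phi-\mathbb E\Phi\|_\infty=O_p(\tau)$.

**Step 3: The estimators.** Put $K_{gj}=K((X_{gj}-x)/h)$. Let $z_{gj}=1$ for the Nadaraya–Watson estimator, and $z_{gj}=(1,(X_{gj}-x)^\top/h)^\top$ for the local linear estimator. Then $\widehat m_*(x)$ is the first coordinate of $M(x)^{-1}b(x)$, where

$$
M(x)=\frac1{nh^d}\sum_{g,j}K_{gj}z_{gj}z_{gj}^\top,\qquad
b(x)=\frac1{nh^d}\sum_{g,j}K_{gj}z_{gj}Y_{gj}.
$$

Each entry has the form $\Phi/(nh^d)$. It is therefore uniformly within $O_p(a_n)$ of its mean, and $a_n\to0$. Also $\mathbb EM(x)\succeq cI$, and $\mathbb Eb(x)$ is bounded.

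By Taylor's theorem, the first coordinate of $(\mathbb EM(x))^{-1}\mathbb Eb(x)$ is $m(x)+O(h^2)$, uniformly in $x$. For the Nadaraya–Watson estimator, this uses that $K$ is even and $f$ is Lipschitz. The result follows. ∎

### A.4. Proof for Theorem 2(ii)

Choose increasing sample sizes $n^{(i)}$ at which $\Gamma_n\ge8^{si}$. Let $\eta_i$ be dyadic and comparable to the bandwidth $h$ at $n^{(i)}$. Take it small enough that $\eta_i\le h$ and $K\ge K(0)/2$ on $[-\eta_i/h,\eta_i/h]^d$. Let $\mathcal F_i$ be the cells of side $\eta_i$.

**Step 1: The covariance function.** At every sample size, put $m=0$ and

$$
e_{gj}=\epsilon_{gj}+\sum_{i\ge1}2^{-i}\sum_{F\in\mathcal F_i}\zeta_{giF}\,\psi_F(U_{gj}).
$$

Given the design and its auxiliary variables, all the $\epsilon_{gj}$ and $\zeta_{giF}$ will be independent and symmetric with variance one. Assumption 3 and the stated covariance formula then hold with

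$$
\sigma(u,u')=\sum_{i\ge1}4^{-i}\sum_{F\in\mathcal F_i}\psi_F(u)\psi_F(u').
$$

This series converges uniformly, so $\sigma$ is bounded and uniformly continuous. Unless stated otherwise, the design is i.i.d. with density $f_0$, and the $\epsilon$'s and $\zeta$'s are fair signs.

For $y>1$ and $\omega\le y^{-2}$, a *$(y,\omega)$-spike* is a symmetric variable with variance one whose absolute value is $y$ with probability $\omega$, and is a constant in $[0,1]$ otherwise. We say that the spike *fires* when its absolute value is $y$.

**Step 2: The law at $n=n^{(i)}$, for large $i$.** Put $T=4^i\tau$, $\eta=\eta_i$ and $t_g=t_g(\tau)$. By Assumption 4, $\tau$ grows at least as a positive power of $n$, and

$$
\max_gt_g\le C\tau^{(s-2)/(s+k-3)}=o(\tau/\log n). \tag{10}
$$

Let every $\epsilon_{gj}$ be a $(T,T^{-s})$-spike.

Call a cluster *large* if $t_g>t_0$, for a large constant $t_0$. For such a cluster, let $Q$ be the largest power of two not exceeding $\eta^{-p}t_g/n_g$. Then

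$$
Q\le\eta^{-p},\qquad Q\asymp t_g/\lambda_g,\qquad Q\ge ct_g.
$$

There are at least $n_g/t_g$ blocks. The number of points in each block is binomial with mean comparable to $t_g$.

Use the polynomial design with $t=\lfloor c_1t_g\rfloor$. Choose $c_1$ small and then $t_0$ large, so that $2\le t\le Q$ and each block contains at least $t$ points with probability at least $1/2$. If a block collapses into $F$, let $\zeta_{giF}$ be a $(y,\omega)$-spike with

$$
y=T/t_g,\qquad\omega=\min\{y^{-2},\ Q^{k-1}y^{-s}\}.
$$

By Lemma 4(iii), the coefficient $\zeta_{giF}$ of the cell containing $U_{gj}$ has $s$th absolute moment at most $1+Q^{1-k}\omega y^s\le2$, given $X_{gj}$. Also $\mathbb E|\epsilon_{gj}|^s\le2$, and the other levels contribute at most one to $|e_{gj}|$. Assumption 2 therefore holds.

For a large cluster, $t_g^{s+k-3}\le\lambda_g^{k-1}\tau^{s-2}$, which gives $Q^{1-k}y^{s-2}\ge c$. Each block thus collapses and has a firing spike with probability

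$$
Q^{1-k}\omega=\min\{Q^{1-k}y^{-2},\ y^{-s}\}\ge cy^{-s}. \tag{11}
$$

**Step 3: A suitable spike fires.** Let $H$ be the total number of firing spikes of both kinds. It is a sum of independent Bernoulli variables. By (11),

$$
\mathbb EH\ge nT^{-s}+c\sum_{g\text{ large}}\frac{n_g}{t_g}\Big(\frac{t_g}T\Big)^s\ge c\,4^{-si}\Gamma_n\to\infty.
$$

Call a firing $\epsilon_{gj}$ *useful* if $X_{gj}\in[0,1]^d$. Call a firing $\zeta_{giF}$ *useful* if $V_g\in[0,1]^q$ and $\sum_j\psi_F(U_{gj})\ge(t/2)\int\psi$.

Given that it fires, each spike is useful with probability at least $c$. For the second kind, the block holds $t$ selected points with probability at least $1/2$. These are uniform in $F$, and $0\le\psi\le1$. Their average value of $\psi_F$ is therefore at least $\frac12\int\psi$ with probability at least $\frac12\int\psi$.

The number $H'$ of useful spikes thus satisfies $\mathbb EH'\ge c\,\mathbb EH$ and $\mathbb EH'^2\le\mathbb EH+(\mathbb EH)^2$. By the Cauchy–Schwarz inequality, $\mathbb P(H'>0)\ge c$.

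**Step 4: The weights.** A cube of side $3h$ meets a bounded number of cells. A cluster's count in such a cube is therefore at most $Ct_g$ plus its count before modification. The latter is binomial with bounded mean. By (10), all these counts are at most $\tau/\log n$, except with probability smaller than any power of $1/n$.

For $W=1$, it follows that $\Phi_2=0$ with probability tending to one, and $\|\mathbb E\Phi_2\|_\infty\to0$. Step 1 of Section A.3 then shows that $M(x)-\mathbb EM(x)=o_p(1)$ uniformly.

Since $f_0=4^{-d}$ on $[-1,2]^d$ and $K$ is even, the first row of $(\mathbb EM(x))^{-1}$ is $(4^d,0,\dots,0)$. Write $\widehat m_*(x)=\sum w_{gj}(x)Y_{gj}$. With probability tending to one, simultaneously for all $x\in[0,1]^d$, $g$ and $j$,

$$
w_{gj}(x)\ge K_{gj}/(nh^d)\ge0. \tag{12}
$$

**Step 5: Conclusion.** Condition on the design, its auxiliary variables, and the absolute values of all the $\epsilon$'s and $\zeta$'s. Suppose that $H'>0$ and (12) holds, and pick one useful spike. If it is $\epsilon_{gj}$, take $x=X_{gj}$. If it is $\zeta_{giF}$, take $x=(\text{center of }F,V_g)$.

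In either case, the term of $\widehat m_*(x)$ that contains this spike has absolute value at least

$$
c\,2^{-i}T/(nh^d)=c\,2^ia_n.
$$

Its sign is fair and independent of the other terms. With conditional probability at least $1/2$, it is not opposed to their sum. Hence

$$
\mathbb P\big(\|\widehat m_*-m\|_\infty\ge c\,2^ia_n\big)\ge c
$$

at $n=n^{(i)}$, for all large $i$. ∎

### A.5. Proof for Corollary 2

Here $\lambda_g\asymp1$ and $\tau=n^{2/(d+4)}(\log n)^{(d+2)/(d+4)}$. Therefore

$$
\Gamma_n\asymp\min\{n\tau^{-s_*},\ nh^{-p(s-1)}\tau^{-s}\}.
$$

The first term is bounded if $2s_*\ge d+4$, and diverges otherwise. The second is bounded if $d+4+p(s-1)\le2s$, and diverges otherwise. In both cases the logarithmic factor tends to zero, so equality is allowed. The second inequality holds exactly when $p=1$ and $s\ge d+3$. ∎

### A.6. Proof for Theorem 3

Let $R_g$ be the sum of $|e_{gj}|$ over the members of cluster $g$ in $x+[-h,h]^d$. For $T\ge1$, we have $t_g(T)\le CT^{(s-2)/(s+k-3)}$. Lemma 3 then gives $\mathbb P(R_g>T)\le C\mu_gT^{-s_*}$, and $s_*>2$ because $k\ge3$ and $s>2$. Integrating this tail shows that, for each $\varepsilon>0$,

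$$
\frac1{nh^d}\sum_g\mathbb E\big[R_g^2\mathbf 1\{R_g>\varepsilon\sqrt{nh^d}\}\big]\le C\big(\varepsilon\sqrt{nh^d}\big)^{2-s_*}\to0.
$$

The cluster terms of $Z_n$ are independent, centered, and bounded by $CR_g/\sqrt{nh^d}$. The Lindeberg condition therefore holds. ∎

## Appendix B. Proofs for technical lemmas

### B.1. Proof for Lemma 1

For $r\le k$, any $r$ distinct members all lie in $J$ with probability at most $Ch^{rp+q}$. Hence

$$
\mathbb E[N(N-1)\cdots(N-r+1)]\le C\mu_g\lambda_g^{r-1}.
$$

The cases $r=1,2$ give the first two bounds. The third follows because $N^k\le k^kN(N-1)\cdots(N-k+1)$ for $N\ge k$. ∎

### B.2. Proof for Lemma 2

On $[0,\infty)$, the function equal to $x^2$ for $x\le T$ and to $2Tx-T^2$ for $x>T$ is convex. It lies between $\min\{x^2,Tx\}$ and twice that quantity. By Jensen's inequality,

$$
\min\{R^2,TR\}\le2\sum_j\mathbf 1_J(X_j)\min\{NW_j^2,\ T|W_j|\}.
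$$

Define $\widetilde{\mathbb E}Z=\mu_g^{-1}\sum_j\mathbb E[\mathbf 1_J(X_j)Z_j]$. This is integration against a measure of bounded total mass. Put $N'=N\mathbf 1\{N\ge k\}$. Then $\widetilde{\mathbb E}|W|^s\le C$, and Lemma 1 gives $\widetilde{\mathbb E}N'^{\,k-1}\le C\lambda_g^{k-1}$. By Hölder's inequality,

$$
\widetilde{\mathbb E}\big[N'^{\,a}|W|^b\big]\le C\lambda_g^a\qquad\text{whenever } a,b\ge0 \text{ and } \frac a{k-1}+\frac bs\le1. \tag{13}
$$

Since $N\le k+N'$, it suffices to show that

$$
\Lambda:=\widetilde{\mathbb E}\min\{N'W^2,\ T|W|\}\le CD.
$$

*Case 1: $\kappa\le0$.* This is equivalent to $1/(k-1)+2/s\le1$. By (13), $\Lambda\le C\lambda_g\le CD$.

*Case 2: $\kappa>0$ and $\gamma=p\kappa/s$.* Take $a=(k-1)(1-2/s)=1-\kappa/s\in[0,1)$. Since $N'\le n_g$, inequality (13) with $b=2$ gives

$$
\Lambda\le Cn_g^{1-a}\lambda_g^a=Cn_gh^{p-\gamma}\le CD.
$$

*Case 3: $\kappa>0$ and $\gamma=\beta\kappa/((k-1)(s-1))$.* Take $a=(k-1)(s-1)/(s+k-1)$. Direct calculation gives

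$$
\frac a{k-1}+\frac{1+a}s=1,\qquad\frac{1-a}a=\frac\kappa{(k-1)(s-1)}=\frac\gamma\beta,
$$

so $a\in(0,1)$. Using $\min\{x,y\}\le x^ay^{1-a}$ and (13) with $b=1+a$, we obtain

$$
\Lambda\le C\lambda_g^aT^{1-a}=C(\lambda_gh^{-\gamma})^aD^{1-a}\le CD.\qquad∎
$$

### B.3. Proof for Lemma 3

Put $t=t_g(T)$. On $\{N\le kt\}$, we have $R^s\le(kt)^{s-1}\sum_j\mathbf 1_J(X_j)|W_j|^s$. Markov's inequality gives

$$
\mathbb P(R>T,\ N\le kt)\le C\mu_gT^{-s}t^{s-1}.
$$

The event $\{N>kt\}$ is empty unless $t<n_g$, and in that case $t^{s+k-3}\ge\lambda_g^{k-1}T^{s-2}$. Since $\mathbb E[R^2\mid\mathbf X_g]\le CN^2$, Lemma 1 gives

$$
\mathbb P(R>T,\ N>kt)\le CT^{-2}\,\mathbb E[N^2\mathbf 1\{N>kt\}]
\le C\mu_gT^{-2}t^{2-k}\lambda_g^{k-1}\le C\mu_gT^{-s}t^{s-1}.\qquad∎
$$

### B.4. Proof for Lemma 4

Condition on the block membership of every point and on the selections. The modification does not change membership. Before it, the points in a block are independent and uniform on that block. Different blocks are modified independently, and $V$ is independent of all the $U_j$.

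In the mixture design, each point remains uniform on its block. Any $r\le k$ points of a block have joint density at most $1+Q^{1-k}Q^{r-1}\le2$ relative to the uniform law. The unconditional densities in Assumption 1(iii) are therefore at most $2^k$. When $Q=1$, the redraw does not change the law.

In the polynomial design, evaluation at $r\le k$ distinct field elements maps the coefficient space linearly onto $\mathbb F_Q^r$. Any $k$ points of a block thus remain independent and uniform. This proves (i).

A selected point is uniform on its block both unconditionally and given a collapse. Its position is therefore independent of the collapse event. An unselected point is independent of the polynomial, so its block collapses into its cell with probability $Q^{-k}$. These two facts prove (iii).

They also show that $\phi$ equals $Q^{1-k}$ times the probability of selection given the block. That probability is the same for all blocks, and it equals one in the mixture design. In the polynomial design with $t=Q$, let $L$ be the number of other points in the block, so that $\mathbb EL\le n_gQ\eta^p$. By Jensen's inequality, the selection probability is

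$$
\mathbb E\min\Big\{1,\frac Q{1+L}\Big\}\ge\mathbb E\frac Q{Q+L}\ge\frac1{1+n_g\eta^p}.
$$

This proves (ii). ∎
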